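\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{An elementary proof of consistency and asymptotic normality\\ in the marginalizable model for clustered binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
ABSTRACT
\end{center}
Zhang and Chan fitted a frailty model for clustered binary data by solving a generalized estimating equation together with a pairwise likelihood equation, and used empirical process theory to obtain consistency and asymptotic normality. We prove their theorem from one identity for a $2\times2$ table and one mean value inequality. The only limit theorems needed are the law of large numbers and the central limit theorem. For exchangeable, autoregressive and unstructured correlations, both conclusions are obtained together, for every solution of the equations. A short localization covers general correlation structures. For these, an example shows that a maximizer of the pairwise likelihood cannot be replaced by an arbitrary stationary point.

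\section{Introduction}

Binary outcomes from the same cluster tend to be dependent, so a regression analysis usually involves a marginal parameter $\beta$ and an association parameter $\rho$. \citet{LZ} estimated $\beta$ from a generalized estimating equation. \citet{CZD} alternated this equation with a logistic regression for the association, and \citet{Kuk} extended their scheme by using a pairwise likelihood for $\rho$. \citet{ZC} applied Kuk's method to a model with correlated exponential frailties and exactly logistic margins. Their main result, Theorem 3.1, says that the estimator of $\theta=(\beta,\rho)$ is consistent and asymptotically normal with a sandwich covariance matrix.

The estimator solves an equation $\Psi_m(\theta)=0$, where $\Psi_m$ is an average over $m$ clusters and has mean $\Psi$. A proof has two tasks: 1) to control the random error $\Psi_m-\Psi$; 2) to show that $\Psi$ singles out the true value $\theta_0$ and has a nonsingular derivative there.

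For the first task, \citet{ZC} established a Donsker property by bracketing and deduced consistency. They then used a Donsker preservation theorem, an equicontinuity lemma and the abstract $Z$-estimator theorem of \citet{VW}. Smooth equations admit lighter treatments, which go back to \citet{Cramer}. \citet{NM} and \citet[Chapter 5]{vdV} proceed in two stages, proving consistency by uniform convergence and then linearizing at the consistent estimator. \citet{HP} avoid the first stage when the estimator minimizes a convex criterion, which is not the case here. Fixed point arguments, introduced by \citet{AS}, produce a well-behaved solution near $\theta_0$ and leave the other solutions to a separate argument; see \citet{JS} and \citet[Section 13.3]{Cui}.

These general results take the second task as a hypothesis. \citet{ZC} addressed it with a Kullback--Leibler inequality and an appeal to identifiability. However, a function with a unique maximizer can have further stationary points, and its Hessian at the maximizer can be singular. We know of no other proof for this model.

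We begin instead by computing the mean of the pairwise score exactly. For the usual correlation structures, the signs in this formula settle both parts of the second task, and hence give $|\Psi(\theta)|\ge c|\theta-\theta_0|$ on the whole parameter space. One application of the mean value inequality to $\Psi_m-\Psi$ then gives consistency, the rate and the limit law. No empirical process theory, Kullback--Leibler argument or preliminary consistency stage is needed for these structures. The analytic devices are classical: in particular, the lower bound is a global form of a condition of \citet{Huber}. Our contribution is the sign calculation that makes it available in this model, and the short proof that results.

Section 2 recalls the model. Section 3 defines the estimator and states the theorem. Section 4 considers three-level data and gives the example of an inconsistent solution, and Section 5 concludes. The conditions and the proof are in the appendix.

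\section{The marginalizable conditional model}

\subsection{A frailty model for binary outcomes}

Consider a cluster with outcomes $Y=(Y_1,\ldots,Y_n)^T$ and covariates $X=(X_1,\ldots,X_n)$. We regard the layout of the cluster, meaning its size and any nesting, as part of $X$. Given $X$, let $W_1,W_2$ be independent $N(0,\Gamma)$ vectors, where $\Gamma$ is a correlation matrix with off-diagonal entries $r_{jk}^{1/2}$. The frailties $a_j=(W_{1j}^2+W_{2j}^2)/2$ are standard exponential with correlations $r_{jk}$. In the model of \citet{ZC}, the outcomes are independent given $X$ and the frailties, with
\[
\pr(Y_j=1\mid X,a)=\exp(-a_ju_j),\qquad u_j=e^{-X_j^T\beta}.
\]
The Gaussian integral $\E\{\exp(-\sum_jt_ja_j)\mid X\}=\det\{I+\Gamma\,\mathrm{diag}(t)\}^{-1}$, valid for $t_j\ge0$, gives
\begin{align}
p_j&:=\pr(Y_j=1\mid X)=(1+u_j)^{-1}=g(X_j^T\beta),\nonumber\\
p_{jk}&:=\pr(Y_j=Y_k=1\mid X)=\{(1+u_j)(1+u_k)-r_{jk}u_ju_k\}^{-1},\label{pair}
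\end{align}
where $g$ is the logistic function. Formula \eqref{pair} is the bivariate logistic distribution function of \citet{AMH}, also used for regression by \citet{KB}. The four cell probabilities of $(Y_j,Y_k)$ are
\begin{equation}\label{cells}
\pi_{11}=p_{jk},\qquad \pi_{10}=p_j-p_{jk},\qquad \pi_{01}=p_k-p_{jk},\qquad \pi_{00}=1-p_j-p_k+p_{jk}.
\end{equation}

\subsection{Correlation structures}

Let $\Theta$ be the parameter space of $\theta=(\beta,\rho)$, and let $\cR$ be the corresponding range of $\rho$. A \emph{correlation structure} specifies, for each layout, functions $r_{jk}=r_{jk}(\rho)$ that give a valid matrix $\Gamma$ for all $\rho\in\cR$. As in the proof of \citet{ZC}, a structure is understood to be smooth and identifiable. We need only two continuous derivatives. Identifiability means that, for each $\rho\ne\rho_0$, a cluster has positive probability of containing a pair with $r_{jk}(\rho)\ne r_{jk}(\rho_0)$. Otherwise two values of $\rho$ would give the same distribution of the data.

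We call a structure \emph{affine} if every $r_{jk}$ is an affine function of $\rho$. Exchangeable and unstructured correlations are affine. The AR(1) structure is $r_{jk}=\rho^{|j-k|}$, with $\cR\subset[0,1]$. These are the three structures that Zhang and Chan name when they define their estimator.

\section{Estimation}

\subsection{Estimating equation for $\beta$}

From now on the index $i$ refers to a whole cluster, and the data are $(X_i,Y_i)$, $i=1,\ldots,m$. Put $S(X,Y;\beta)=Y-g(X^T\beta)$ and $D(X;\beta)=\partial g(X^T\beta)/\partial\beta^T$. Let $V(X;\theta)$ be the covariance matrix of $Y$ given $X$ under the model, so that $V_{jj}=p_j(1-p_j)$ and $V_{jk}=p_{jk}-p_jp_k$. The first equation is
\begin{equation}\label{EE1}
\frac1m\sum_{i=1}^m f_1(X_i,Y_i;\theta)=0,\qquad f_1=D^TV^{-1}S .
\end{equation}

\subsection{Composite likelihood for $\rho$}

Let $l_{jk}(X,Y;\theta)=\log\pi_{Y_jY_k}$ be the log-likelihood of the pair $(j,k)$. For fixed $\beta$, Zhang and Chan estimate $\rho$ by maximizing
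\[
M_m(\theta)=\frac1m\sum_{i=1}^m\sum_{j<k}l_{jk}(X_i,Y_i;\theta).
\]
This leads to the second equation,
\begin{equation}\label{EE2}
\frac1m\sum_{i=1}^m f_2(X_i,Y_i;\theta)=0,\qquad f_2=\sum_{j<k}\frac{\partial l_{jk}}{\partial\rho}.
\end{equation}

\subsection{Large sample properties}

Define the following matrices, evaluated at $\theta_0$:
\[
B=\begin{pmatrix}
D^TV^{-1}D&0\\[4pt]
-\displaystyle\sum_{j<k}\frac{\partial^2l_{jk}}{\partial\rho\,\partial\beta^T}&
-\displaystyle\sum_{j<k}\frac{\partial^2l_{jk}}{\partial\rho\,\partial\rho^T}
\end{pmatrix},
\qquad
C=\begin{pmatrix}f_1\\f_2\end{pmatrix}\begin{pmatrix}f_1\\f_2\end{pmatrix}^T .
\]
Theorem 3.1 of \citet{ZC} concerns ``the solution'' of \eqref{EE1} and \eqref{EE2}. We state it with the meaning of that phrase made explicit.

\begin{theorem}\label{main}
Assume conditions C.1--C.6 of the appendix. Let $\hat\theta_m=(\hat\beta_m,\hat\rho_m)\in\Theta$ be an estimator that, with probability tending to one, solves \eqref{EE1} and \eqref{EE2} and is chosen as in one of the following cases.
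\begin{itemize}
\item[(i)] The structure is affine or AR(1), and $\hat\theta_m$ is any solution. Here $\E(B)$ is automatically nonsingular.
\item[(ii)] The structure is any one for which the inverse in (b) exists. Either $\hat\theta_m$ is the only solution in $\Theta$, or $\hat\rho_m$ maximizes $M_m(\hat\beta_m,\cdot)$.
\end{itemize}
Then, as $m\to\infty$,

\noindent (a) $\hat\theta_m\to\theta_0$ in probability;

\noindent (b) $\sqrt m(\hat\theta_m-\theta_0)$ converges in distribution to $N(0,\Sigma)$, where
\[
\Sigma=\{\E(B)\}^{-1}\,\E(C)\,\{\E(B)^T\}^{-1}.
\]
Moreover, for the structures in either case, almost surely the equations have a solution for all large $m$. In case (i) it is unique for all large $m$.
\end{theorem}

The proof is given in the appendix.

\subsection{Discussion of the hypotheses}

Conditions C.1--C.6 are those of \citet{ZC}. The assertion of existence and uniqueness is additional, and the proof of (a) and (b) in case (i) does not use it.

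Case (ii) covers both the literal reading of their statement, in which there is one solution, and their definition of $\hat\rho_m$ as a maximizer. Section 4 shows that the statement for an arbitrary solution and an arbitrary structure is false.

The inverse required in case (ii) is presupposed by the formula for $\Sigma$. It does not follow from identifiability: if $r_{jk}=1/2+\rho^3$, $|\rho|\le1/2$ and $\rho_0=0$, then the lower right block of $\E(B)$ vanishes by \eqref{blocks} below. Our proof of (a) for the maximizer does not use this inverse.

\section{Three-level clustered data}

Suppose that observations are nested in individuals, who are nested in clusters. \citet{ZC} proposed two structures for such data. Both give correlation $\rho_2$ to frailties of different individuals. The first gives correlation $\rho_2+\rho_3$ within an individual, so it is affine and falls under case (i). The second gives $\rho_2+\rho_3^{|j-k|}$ within an individual and falls under case (ii). Using formulas from the appendix, we show that the second can have inconsistent solutions. This example plays no part in the proof of the theorem.

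Let each cluster be one individual with three observations, and let the regression have only an intercept. Then $r_{12}=r_{23}=\rho_2+\rho_3$ and $r_{13}=\rho_2+\rho_3^2$. For $\theta=(\beta,\rho_2,\rho_3)$, take
\[
\Theta=[-1,1]\times[0,0.2]\times[0.3,0.55],\qquad \theta_0=(0,\,0.15,\,0.4).
\]
On $\Theta$ we have $0<r_{13}<r_{12}\le3/4$ and $r_{13}\ge r_{12}-1/4$. Hence $\det\Gamma=(1-r_{13}^{1/2})(1+r_{13}^{1/2}-2r_{12})>0$, and $\Gamma$ is positive definite. The structure is identifiable, because $r_{12}-r_{13}=\rho_3(1-\rho_3)$ takes its true value $0.24$ on $\Theta$ only at $\rho_3=0.4$. By \eqref{psi1}, $\Psi_1$ is a positive multiple of $g(0)-g(\beta)$, so C.5 holds. The other conditions are immediate. The gradients of $r_{12}$ and $r_{13}$ at the truth are $(1,1)$ and $(1,0.8)$, so $\E(B)$ is nonsingular by \eqref{blocks}.

Now fix $\rho_3=1/2$. Every $r_{jk}$ has gradient $(1,1)$ there, so the two components of \eqref{EE2} coincide. The pair $(r_{12},r_{13})$ equals $(0.5,0.25)$ at $\rho_2=0$ and $(0.7,0.45)$ at $\rho_2=0.2$, whereas its true value is $(0.55,0.31)$. By \eqref{psi2} and continuity, the common component has positive mean at $\rho_2=0$ and negative mean at $\rho_2=0.2$, for all $\beta$ in some interval $[-\eta,\eta]$. Also $\Psi_1$ is positive at $\beta=-\eta$ and negative at $\beta=\eta$. By \eqref{unif}, almost surely for all large $m$, the sample equations have these same signs on the sides of $[-\eta,\eta]\times[0,0.2]$.

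The Poincar\'e--Miranda theorem \citep{Miranda} states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. Thus, almost surely for all large $m$, equations \eqref{EE1} and \eqref{EE2} have a solution with $\rho_3=0.5$, although the true value is $0.4$.

\section{Concluding remarks}

Two features of the model keep the proof short. A $2\times2$ table with given margins has one free entry, so the mean score of a pair points towards the true correlation of that pair. The estimating function is also smooth on a compact set, so its random error has a Lipschitz constant that tends to zero.

Only the first feature depends on correct specification. Under a misspecified model, Steps 2 and 3 of the proof still apply whenever $\Psi$ has a single zero, that zero is interior, and the derivative there is nonsingular. Those properties would then have to be checked for the true distribution.

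\section*{Appendix}

Stack $f_1$ and $f_2$ into a vector $f$, and write
\[
\Psi_m(\theta)=\frac1m\sum_{i=1}^mf(X_i,Y_i;\theta),\qquad
\Psi(\theta)=\begin{pmatrix}\Psi_1(\theta)\\ \Psi_2(\theta)\end{pmatrix}=\E f(X,Y;\theta),\qquad J=\E(B).
\]
A dot denotes differentiation in the parameter, and $|\cdot|$ is the Euclidean or operator norm. The conditions are as follows.

\medskip
\noindent C.1 The clusters $(X_i,Y_i)$ are independent copies of $(X,Y)$.\\
C.2 The cluster size has a finite upper bound.\\
C.3 The set $\Theta$ is compact and convex, and $\theta_0$ lies in its interior.\\
C.4 The covariates are almost surely bounded, and $X^T\beta=0$ almost surely only if $\beta=0$.\\
C.5 For each $\rho$, the function $\Psi_1(\cdot,\rho)$ has exactly one zero.\\
C.6 Given $X$, the outcome $Y$ follows the model of Section 2 with parameter $\theta_0$.

\begin{proof}[Proof of (a) and (b) in case (i)]
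Given the frailties, the outcomes are independent with success probabilities in $(0,1)$. So under any $\beta$ and any $\rho\in\cR$, every outcome vector has positive probability. Hence the cells \eqref{cells} are positive and $V$ is positive definite. By C.2--C.4, $(X,Y,\theta)$ ranges over a compact set. On it $l_{jk}$, $f$ and $\dot f$ are continuous, hence bounded and uniformly continuous. In particular, we may differentiate under the expectation.

\medskip
\noindent\emph{Step 1. The mean of the estimating function.} Conditioning on $X$ gives
\begin{equation}\label{psi1}
\Psi_1(\theta)=\E\big[D^TV^{-1}\{g(X^T\beta_0)-g(X^T\beta)\}\big].
\end{equation}
Next set $\beta=\beta_0$, fix a pair $(j,k)$, and mark values at $\rho_0$ by a superscript $0$. By \eqref{cells}, $\pi^0_{st}=\pi_{st}+(-1)^{s+t}(p_{jk}^0-p_{jk})$. The four signs $(-1)^{s+t}$ sum to zero, so
\[
\E\Big(\frac{\partial l_{jk}}{\partial\rho}\,\Big|\,X\Big)
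=\sum_{s,t}\pi^0_{st}\,\frac{(-1)^{s+t}}{\pi_{st}}\,\frac{\partial p_{jk}}{\partial\rho}
=(p_{jk}^0-p_{jk})\,\frac{\partial p_{jk}}{\partial\rho}\sum_{s,t}\frac1{\pi_{st}} .
\]
By \eqref{pair}, $p^0_{jk}-p_{jk}=u_ju_kp_{jk}p_{jk}^0(r^0_{jk}-r_{jk})$ and $\partial p_{jk}/\partial\rho=u_ju_kp_{jk}^2\dot r_{jk}$. Therefore
\begin{equation}\label{psi2}
\Psi_2(\beta_0,\rho)=-\E\sum_{j<k}w_{jk}\,(r_{jk}-r^0_{jk})\,\dot r_{jk},
\qquad w_{jk}=(u_ju_k)^2p_{jk}^3\,p_{jk}^0\sum_{s,t}\frac1{\pi_{st}}>0 .
\end{equation}
The differences in \eqref{psi1} and \eqref{psi2} vanish at $\theta_0$. So $\Psi(\theta_0)=0$, and only those differences need be differentiated there. Thus $-\dot\Psi_1(\theta_0)$ is the first block row of $J$, while $-\dot\Psi_2(\theta_0)$ is the second by definition. The block triangular matrix $J=-\dot\Psi(\theta_0)$ has diagonal blocks
\begin{equation}\label{blocks}
J_{11}=\E(D^TV^{-1}D),\qquad J_{22}=\E\sum_{j<k}w^0_{jk}\,\dot r^0_{jk}(\dot r^0_{jk})^T .
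\end{equation}
The first is positive definite by C.4, since $D=\mathrm{diag}\{p_j(1-p_j)\}X^T$. So far the structure has been arbitrary.

For $\rho\in\cR$ with $h=\rho-\rho_0\ne0$, consider
\[
-h^T\Psi_2(\beta_0,\rho)=\E\sum_{j<k}w_{jk}(r_{jk}-r^0_{jk})\,h^T\dot r_{jk},
\qquad h^TJ_{22}h=\E\sum_{j<k}w^0_{jk}(h^T\dot r^0_{jk})^2 .
\]
For an affine structure, each term of either sum is a positive multiple of $(r_{jk}-r^0_{jk})^2$. For AR(1), each term is nonnegative because $r_{jk}$ is increasing, and an adjacent pair contributes a positive multiple of $h^2$. By identifiability, both expectations are positive. Since $h$ can have any direction, $J$ is nonsingular. Also $\theta_0$ is the only zero of $\Psi$: C.5 and \eqref{psi1} force $\beta=\beta_0$, and the first expectation then forces $\rho=\rho_0$.

The ratio $|\Psi(\theta)|/|\theta-\theta_0|$ is therefore bounded away from zero near $\theta_0$, and is positive and continuous elsewhere on the compact set $\Theta$. So for some $c>0$,
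\begin{equation}\label{lower}
|\Psi(\theta)|\ge c\,|\theta-\theta_0|\qquad(\theta\in\Theta).
\end{equation}

\noindent\emph{Step 2. The random error.} Let $\delta_m=\sup_\Theta|\dot\Psi_m-\dot\Psi|$. For each $\epsilon>0$, the uniform continuity of $\dot f$ gives a finite set $N\subset\Theta$, not depending on $m$ or the data, with $\delta_m\le\epsilon+\max_N|\dot\Psi_m-\dot\Psi|$. Hence $\delta_m\to0$ almost surely, by the strong law of large numbers. As $\Theta$ is convex and $\Psi(\theta_0)=0$, the mean value inequality for $\Psi_m-\Psi$ reads
\begin{equation}\label{mvi}
|\Psi_m(\theta)-\Psi(\theta)-\Psi_m(\theta_0)|\le\delta_m|\theta-\theta_0|\qquad(\theta\in\Theta).
\end{equation}

\noindent\emph{Step 3. Conclusion.} By the central limit theorem, $\sqrt m\,\Psi_m(\theta_0)$ converges in distribution to $N\{0,\E(C)\}$. When $\Psi_m(\hat\theta_m)=0$, inequalities \eqref{lower} and \eqref{mvi} give
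\begin{equation}\label{rate}
(c-\delta_m)\,|\hat\theta_m-\theta_0|\le|\Psi_m(\theta_0)| .
\end{equation}
Thus $\hat\theta_m-\theta_0=O_p(m^{-1/2})$, which proves (a). Substituting $\Psi(\theta)=-J(\theta-\theta_0)+o(|\theta-\theta_0|)$ into \eqref{mvi} at $\theta=\hat\theta_m$ gives
\[
\sqrt m\,(\hat\theta_m-\theta_0)=J^{-1}\sqrt m\,\Psi_m(\theta_0)+o_p(1),
\]
which proves (b).
\end{proof}

The remaining assertions follow by two standard localizations: comparison of likelihoods, as in \citet{Wald}, and a contraction, as in \citet{JS}.

\begin{proof}[Proof of case (ii), existence and uniqueness]
Formulas \eqref{psi1}--\eqref{blocks} and Step 2 hold for every structure. Since $J$ is nonsingular, there is a closed ball $U\subset\Theta$ centred at $\theta_0$ on which $|I+J^{-1}\dot\Psi|\le1/4$. Then $|J^{-1}\Psi(\theta)|\ge\frac34|\theta-\theta_0|$ on $U$, so \eqref{lower} holds with $U$ in place of $\Theta$. Step 3 therefore applies once we know that $\pr(\hat\theta_m\in U)\to1$.

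\medskip
\noindent\emph{A unique solution.} Almost surely for all large $m$, the map $\theta\mapsto\theta+J^{-1}\Psi_m(\theta)$ has derivative of norm at most $1/2$ on $U$, and it moves $\theta_0$ by less than half the radius. It is then a contraction of $U$ into itself, so $U$ contains exactly one solution. This proves existence, and shows that a solution which is unique in $\Theta$ lies in $U$. In case (i), \eqref{rate} eventually puts all solutions in $U$, which proves uniqueness.

\medskip
\noindent\emph{A maximizer.} Let $d$ be the diameter of $\Theta$, and put $M=\E(M_m)$. By \eqref{mvi}, almost surely
\begin{equation}\label{unif}
\epsilon_m:=\sup_\Theta|\Psi_m-\Psi|\le|\Psi_m(\theta_0)|+d\,\delta_m\to0 .
\end{equation}
So $\Psi_1(\hat\theta_m)\to0$ in probability, and C.5 and compactness give $\hat\beta_m\to\beta_0$ in probability. Hence, with probability tending to one, $(\hat\beta_m,\rho_0)\in\Theta$ and $M_m(\hat\beta_m,\hat\rho_m)\ge M_m(\hat\beta_m,\rho_0)$. The $\rho$-gradient of $M_m-M$ has norm at most $\epsilon_m$ on $\Theta$, so on this event $M(\hat\beta_m,\hat\rho_m)\ge M(\hat\beta_m,\rho_0)-d\,\epsilon_m$. Since $M$ is uniformly continuous on compact sets,
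\[
M(\beta_0,\hat\rho_m)\ge M(\beta_0,\rho_0)-o_p(1).
\]
By Jensen's inequality, $\sum_{s,t}\pi^0_{st}\log(\pi_{st}/\pi^0_{st})\le0$ for each pair. At $\beta=\beta_0$, equality requires $r_{jk}=r^0_{jk}$, by \eqref{pair}. This is the Kullback--Leibler step of \citet{ZC}. With identifiability, it makes $\rho_0$ the only maximizer of the continuous function $M(\beta_0,\cdot)$ on the compact set $\cR$. Hence $\hat\rho_m\to\rho_0$ in probability, and $\pr(\hat\theta_m\in U)\to1$.
\end{proof}

\end{document}
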